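\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\T}{\theta}
\newcommand{\ep}{\epsilon}
\newcommand{\pa}{\partial}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Testing for parameter change in Poisson autoregressive models\\ under any proportion of outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kang and Song (2020) proposed a robust test for parameter change in Poisson autoregressive models and derived its null limit for data without outliers. We show that the size of their test can tend to one when a small proportion of outliers enters part of the sample. We then construct a test from ratios of probability generating functions. Assuming only that the model is contractive, we obtain a Brownian bridge limit under any fixed proportion of additive and innovation outliers. A bootstrap version has exact asymptotic level even when the proportion and the distribution of the additive outliers vary in time, with total variation $o(\sqrt n)$. For smooth, identifiable and serially dependent models with additive outliers, the test detects every change of larger order than $n^{-1/2}$. Neither this rate nor the order $\sqrt n$ of the variation can be improved.
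\end{abstract}

\section{Introduction}
Time series of counts are often described by the INGARCH model of Ferland {\it et al.} (2006) or by its nonlinear extension, the Poisson autoregressive (AR) model of Fokianos {\it et al.} (2009). Two things commonly go wrong when such a model is fitted to a long record. The parameter may change, and some counts may be inflated by causes unrelated to the dynamics. A test for the first should not react to the second.

Tests for parameter change in uncontaminated count series were studied by, among others, Doukhan and Kengne (2015), Hudecov\'a {\it et al.} (2017) and Lee and Lee (2019). To deal with outliers, Kang and Song (2020) formed a CUSUM statistic $T_n^\alpha$ from the estimating function of the density power (DP) divergence of Basu {\it et al.} (1998). Their main theorem states that, under eight regularity conditions, $T_n^\alpha$ converges under the null hypothesis to the supremum of the squared norm of a Brownian bridge. Kim and Lee (2020) treated conditional distributions in an exponential family, and Song (2021) developed a sequential DP divergence procedure. In these works the null limit is derived for data generated by the model itself, and the behavior of the size under contamination is examined by simulation. For conditionally heteroscedastic models, Song (2025) gave conditions under which tests based on truncated residuals are asymptotically unaffected by outliers. Tests based on bounded transformations (D\"urre and Fried (2019)) tolerate heavy tails, but their null hypothesis is that the observed series is stationary, which fails when the contamination changes.

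In this study, we prove a null limit theorem for the contaminated observations. It keeps only the first of the eight conditions of Kang and Song (2020), and it covers both types of outliers in their simulations, in any proportion. The additive outliers need no moments, and their distribution may change many times. We also show that they do not slow the parametric detection rate $n^{-1/2}$. This differs from arbitrary time-varying Huber contamination, under which sufficiently small fixed changes are undetectable (Li and Yu (2021)). Our theorem concerns a new statistic, since the corresponding statement for $T_n^\alpha$ is false. We know of no earlier test for Poisson AR models whose level is established under non-vanishing, time-varying contamination.

The construction uses the fact that independent noise cancels from suitable ratios of joint transforms. This idea comes from deconvolution; see Gassiat {\it et al.} (2022) and the references therein. Their identification theorem requires tails lighter than Gaussian and so does not apply here. Bonnet {\it et al.} (2024) studied the related problem of identifying a linear Hawkes process observed with Poisson noise. Our main task is to prove that, in a nonlinear Poisson AR model, finitely many ratios determine the parameter with a Lipschitz inverse. Empirical generating functions were used for change detection by Hudecov\'a {\it et al.} (2017), and multiplier bootstraps for CUSUM tests with time-varying nuisance features were developed by Zhou (2013) and Mies (2023).

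Section 2 introduces the contaminated model and gives the identification theorem. Section 3 presents the test, its null distribution and its power. Section 4 compares it with the DP divergence based test and gives a lower bound for all tests. Section 5 contains concluding remarks, and the proofs are collected in the Appendix.

\section{Generating function ratios for Poisson AR models}
Let $\Pi_t$, $t\in\mathbb Z$, be independent Poisson processes of rate one. The Poisson AR model with innovation outliers is
\begin{equation}\label{model}
X_t=\Pi_t(\la_t),\qquad \la_t=f_\T(\la_{t-1},X_{t-1})+I_t,
\end{equation}
where $f_\T:[0,\infty)\times\mathbb N_0\to(0,\infty)$ and $\T\in\Theta\subset\mathbb R^d$. The $I_t\ge0$ are i.i.d., independent of $\{\Pi_t\}$, and have a fixed unknown law with finite mean. The usual Poisson AR model is the case $I_t=0$. We always impose the following contraction condition.
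\begin{enumerate}
\item[\bf A1.] $\sup_\T f_\T(0,0)<\infty$, and there is $\kappa\in(0,1)$ such that for each $\T$,
\[|f_\T(\la,x)-f_\T(\la',x')|\le\kappa_1|\la-\la'|+\kappa_2|x-x'|\quad\text{for all }\la,\la',x,x',\]
with some $\kappa_1,\kappa_2\ge0$ satisfying $\kappa_1+\kappa_2\le\kappa$.
\end{enumerate}
Under {\bf A1}, (\ref{model}) has a stationary solution (see Lemma \ref{Lm1}).

The additive outliers are independent $\mathbb N_0$-valued variables $U_1,\dots,U_n$, independent of $\{\Pi_t,I_t\}$. The law $G_t$ of $U_t$ is unknown and may depend on both $t$ and $n$. We observe $Y_1,\dots,Y_n\in\mathbb N_0$ and assume the following, where $d_{TV}$ is the total variation distance.
\begin{enumerate}
\item[\bf C1.] For some $u_0<\infty$ and $\eta>0$, $P(U_t\le u_0)\ge\eta$ for all but $o(n)$ indices $t$.
\item[\bf C2.] $V_n:=\sum_{t=1}^{n-1}d_{TV}(G_t,G_{t+1})=o(\sqrt n)$.
\item[\bf C3.] $Y_t=X_t+U_t$ for all but $o_P(\sqrt n)$ indices $t$. The exceptional indices and their values may depend on the whole sample.
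\end{enumerate}
In the additive scheme of Kang and Song (2020), $U_t$ is a Bernoulli($p$) variable times an independent count. It satisfies these conditions with $V_n=0$, for every $p\in[0,1]$ and every law of the count. Condition {\bf C2} also permits gradual variation and $o(\sqrt n)$ abrupt changes of $G_t$.

For $z=(z_1,\dots,z_k)$ with $|z_l|\le1$, let $\phi_\T(z)=E\prod_{l=1}^kz_l^{X_l}$ under the stationary law, and let $g_t(u)=Eu^{U_t}$. Then
\begin{equation}\label{prod}
E\prod_{l=1}^kz_l^{X_{t+l-1}+U_{t+l-1}}=\phi_\T(z)\prod_{l=1}^kg_{t+l-1}(z_l).
\end{equation}
If $G_t$ is constant over the window, the last product is unchanged when the $z_l$ are permuted or when ones are inserted among them. This suggests the following definitions.

A {\it pattern} is a vector $z\in(0,1]^k$ with $k\ge2$ and $z_1,z_k<1$. A {\it contrast} is a pair of distinct patterns whose entries other than 1 are the same up to order. A {\it design} is a list of contrasts $(z^{(i)},\bar z^{(i)})$, $1\le i\le q$, which, viewed as edges between patterns, form a graph without cycles or repeated edges. We write $m$ for the length of the longest pattern and define $r(\T)\in(0,1)^q$ by
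\[r_i(\T)=\frac{\phi_\T(z^{(i)})}{\phi_\T(z^{(i)})+\phi_\T(\bar z^{(i)})}.\]
The design is called {\it separating} if, for some $c>0$,
\begin{equation}\label{sep}
\|r(\T)-r(\T')\|\ge c\|\T-\T'\|\quad\text{for all }\T,\T'\in\Theta,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. Let $\mathcal D_m$ be the design that pairs each vector in $\{1/2,1/3,\dots,1/(m+1)\}^k$, $2\le k\le m$, with its nondecreasing rearrangement, whenever the two differ.

Separation is needed for the power of the test but not for its level. To state conditions for it, let $\la_*=\la_*(\T)>0$ be the fixed point of $f_\T(\cdot,0)$. A {\it word} is a finite, possibly empty, sequence in $\mathbb N_0$. Define $\Lambda_\T(\emptyset)=\la_*$ and $\Lambda_\T(x,j)=f_\T(\Lambda_\T(x),j)$ for a word $x$ and $j\in\mathbb N_0$. Thus $\Lambda_\T(x)$ is the intensity after an infinite run of zeros followed by $x$.
\begin{enumerate}
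\item[\bf B1.] $\Theta$ is compact and convex, and $f_\T(\la,x)$ is twice continuously differentiable in $(\T,\la)$. For some $C$, $\|\pa_\T f_\T(\la,x)\|\le C(1+\la+x)$ and the second derivatives are bounded by $C(1+\la+x)^C$.
\item[\bf B2.] If $\Lambda_\T(x)=\Lambda_{\T'}(x)$ for all words $x$, then $\T=\T'$. If $\nu^T\pa_\T\Lambda_\T(x)=0$ for some $\T$ and all words $x$, then $\nu=0$.
\item[\bf B3.] For each $\T$, the function $j\mapsto f_\T(\la_*,j)$ is not constant.
\end{enumerate}
Condition {\bf B2} is the version for finite pasts of the identifiability conditions A4 and A8 in Kang and Song (2020). Condition {\bf B3} says that the uncontaminated process is not i.i.d.

\begin{theorem}\label{thm1}
(i) Suppose that {\bf A1} and {\bf B1}--{\bf B3} hold and $I_t=0$. Then $\mathcal D_m$ is separating for all $m\ge m_0$, where $m_0$ depends only on $\{f_\T:\T\in\Theta\}$.

(ii) Consider the INGARCH(1,1) model $f_\T(\la,x)=w+a\la+bx$, with $\Theta$ a compact convex subset of $\{w>0,\ a\ge0,\ b>0,\ a+b<1\}$. For every $z<1$ sufficiently close to 1, there is $c_0>0$ such that the three contrasts
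\begin{equation}\label{three}
\big((z,z),(z,1,z)\big),\qquad\big((z,1,z),(z,1,1,z)\big),\qquad\big((z^2,z),(z^2,1,z)\big)
\end{equation}
form a separating design whenever $EI_t\le c_0$.
\end{theorem}

\begin{remark}
Serial dependence cannot be dispensed with. If $f_\T\equiv w$, a change from $w$ to $w+\delta$ produces the same law as the onset of Poisson$(\delta)$ outliers, for which $V_n\le1$. No test that is valid under {\bf C1}--{\bf C3} can detect it.
\end{remark}

\section{Ratio based test for parameter change in Poisson AR models}
We now let the parameter in (\ref{model}) be $\T_t$ at time $t$, with the process stationary up to the first change, and test
\[H_0:\ \T_1=\dots=\T_n=\T_0\ \text{ for some fixed }\T_0\in\Theta\qquad vs.\qquad H_1:\ \text{not }H_0.\]
The laws $G_t$ are nuisance parameters and may vary under $H_0$.

Fix a design. Put $L=[n^{1/3}]$, $N=[(n-m+1)/L]$ and $n'=NL$, and divide $\{1,\dots,n'\}$ into consecutive blocks $\mathcal B_1,\dots,\mathcal B_N$ of length $L$. Define $A_t,\bar A_t\in(0,1]^q$ and a diagonal matrix $B_t$ by
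\[A_{t,i}=\prod_l(z_l^{(i)})^{Y_{t+l-1}},\qquad\bar A_{t,i}=\prod_l(\bar z_l^{(i)})^{Y_{t+l-1}},\qquad B_t=\diag(A_t+\bar A_t).\]
The estimator of $r(\T_0)$, the CUSUM process and the block sums are
\[\hat r=\Big(\sum_{t\le n'}B_t\Big)^{-1}\sum_{t\le n'}A_t,\qquad S_k=\sum_{t\le k}(A_t-B_t\hat r),\qquad\hat Z_j=\sum_{t\in\mathcal B_j}(A_t-B_t\hat r).\]
With $\hat K=n^{-1}\sum_j\hat Z_j\hat Z_j^T$, we set
\[\mathcal T_n=\max_{k\le n'}\frac1nS_k^T\hat K^{-1}S_k,\qquad\mathcal M_n=\max_{k\le n'}\frac1n\|S_k\|^2,\]
where $\mathcal T_n=\infty$ if $\hat K$ is singular.

Writing $D_t=A_t-B_tr(\T_0)$ and $F_k=(\sum_{t\le k}B_t)(\sum_{t\le n'}B_t)^{-1}$, we have the exact identity
\begin{equation}\label{decomp}
S_k=\sum_{t\le k}D_t-F_k\sum_{t\le n'}D_t.
\end{equation}
By (\ref{prod}) and {\bf C2}, the accumulated bias of the $D_t$ is $o(\sqrt n)$, however many additive outliers there are. Lemma \ref{Lm3} in the Appendix shows that the partial sums of $D_t$ are asymptotically Gaussian with nonsingular covariance. If $G_t$ is constant, $F_k$ is close to $k/n$ times the identity, and (\ref{decomp}) leads to a Brownian bridge.

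For varying $G_t$, we imitate (\ref{decomp}). Let $e_1,\dots,e_N$ be i.i.d.\ standard normal variables independent of the data, and put
\[\mathcal M_n^*=\max_{k\le N}\frac1n\Big\|\sum_{j\le k}e_j\hat Z_j-F_{kL}\sum_{j\le N}e_j\hat Z_j\Big\|^2,\qquad\hat p_n=P(\mathcal M_n^*\ge\mathcal M_n\mid Y_1,\dots,Y_n).\]
The following is our main result.

\begin{theorem}\label{thm2}
Suppose that {\bf A1} and {\bf C1}--{\bf C3} hold, and fix any design. Under $H_0$, the following statements hold.

(i) If $G_1=\dots=G_n$, then
\[\hat K^{-1/2}\frac1{\sqrt n}S_{[n's]}\stackrel{w}{\longrightarrow}B_q^o(s)\quad\text{in }\mathbb D([0,1],\mathbb R^q),\qquad\mathcal T_n\stackrel{d}{\longrightarrow}\sup_{0\le s\le1}\|B_q^o(s)\|^2,\]
where $B_q^o$ is a standard $q$-dimensional Brownian bridge.

(ii) Whether or not the $G_t$ are equal, $P(\hat p_n\le\tau)\to\tau$ for every $\tau\in(0,1)$.
\end{theorem}

\begin{remark}
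The true parameter may lie on the boundary of $\Theta$ or be unidentified, and no numerical optimization is required. Since $G_t$ may depend on $n$, the convergence is uniform over all contaminations that share $u_0$, $\eta$ and bounds for the small-order terms in {\bf C1}--{\bf C3}. For the design (\ref{three}), $q=d=3$, so the limit in (i) is exactly the one obtained by Kang and Song (2020) for INGARCH(1,1) data without outliers.
\end{remark}

For the power, suppose that $\{1,\dots,n\}$ consists of a fixed number of segments, each of length at least $cn$ for some $c>0$, and that $\T_t=\T^{(j)}$ on the $j$th segment. The segments and the $\T^{(j)}\in\Theta$ may depend on $n$.

\begin{theorem}\label{thm3}
Suppose that {\bf A1} and {\bf C1}--{\bf C3} hold and the design is separating. If $\sqrt n\max_{j,j'}\|\T^{(j)}-\T^{(j')}\|\to\infty$, then $\mathcal T_n\to\infty$ and $\hat p_n\to0$ in probability.
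\end{theorem}

In particular, a parameter change cannot be masked by a simultaneous change in the additive outliers.

\section{Comparison with other tests}
We first examine the DP divergence based test. Write $\Poi(y;\la)=e^{-\la}\la^y/y!$ and, for $\alpha>0$,
\[l_\alpha(\la,y)=\sum_{j\ge0}\Poi(j;\la)^{1+\alpha}-\Big(1+\frac1\alpha\Big)\Poi(y;\la)^\alpha.\]
For the model $f_\T(\la,x)=w+bx$, let $\hat\T$ minimize $\sum_{t=2}^nl_\alpha(w+bY_{t-1},Y_t)$ over $\Theta$, and let $s_t$ be the gradient of the $t$th term at $\hat\T$. The statistic of Kang and Song (2020), with their covariance estimator, is
\[T_n^\alpha=\max_{k\le n}\Big(\sum_{t\le k}s_t\Big)^T\Big(\sum_{t\le n}s_ts_t^T\Big)^{-1}\Big(\sum_{t\le k}s_t\Big).\]
It can fail even when the outliers are rare and large.

\begin{theorem}\label{thm4}
In this model, let $\Theta\subset(0,\infty)\times(0,1)$ be compact, $\T_0$ an interior point, $I_t=0$ and $\alpha>0$. Let $Y_t=X_t+U_t$, where $U_t=0$ for $t\le n/2$ and $P(U_t=u)=p=1-P(U_t=0)$ for $t>n/2$. For every sufficiently large integer $u$, there is $p_0>0$ such that $T_n^\alpha\to\infty$ in probability under $H_0$ for each $p\in(0,p_0)$.
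\end{theorem}

Here $V_n=p$, so the test based on $\hat p_n$ has the nominal asymptotic size.

We next show that the orders in Theorems \ref{thm2} and \ref{thm3} are the best possible. Consider the INGARCH(1,1) model with $I_t=0$ and a fixed $\T_0=(w,a,b)$, $a+b<1$. Let $E_\delta$ denote expectation when there are no outliers and $w$ changes to $w+\delta$ after time $[n/2]$. Let $\mathcal P_n(v)$ be the set of null laws of $(X_t+U_t)_{t\le n}$ with parameter $\T_0$ for which $V_n\le v$ and $U_t=0$ a.s.\ for all but at most $v$ indices.

\begin{theorem}\label{thm5}
There is a constant $C$ depending only on $\T_0$ such that, for every test $\varphi$ and all $\delta,v>0$,
\[E_\delta\varphi\le\sup_{P\in\mathcal P_n(v)}E_P\varphi+\frac{C\delta}{n^{-1/2}+v/n}.\]
\end{theorem}

Thus no test detects changes of size $o(n^{-1/2})$. Moreover, if {\bf C2} is relaxed to $V_n\le v_n$ with $v_n/\sqrt n\to\infty$, however slowly, then no test can both keep its level and have the power stated in Theorem \ref{thm3}.

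\section{Conclusion}
We constructed a test for parameter change in Poisson AR models whose asymptotic level is exact under any proportion of outliers, including additive outliers whose distribution varies in time. Under additive contamination it attains the optimal detection rate, and it tolerates the largest order of variation compatible with that rate.

Some questions remain open. The optimality concerns rates, and we do not claim the efficiency of the score test on clean data. We have not studied finite-sample performance or the best choice of design, and $m_0$ in Theorem \ref{thm1} is not explicit. Under innovation outliers, the level is established in general, but separation is proved only for the INGARCH(1,1) model with small $EI_t$.

\section{Appendix}
Throughout, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. We prove Theorems \ref{thm2} and \ref{thm3} first, and then Theorems \ref{thm1}, \ref{thm4} and \ref{thm5}.

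A {\it window variable} $\xi_t$ is a function of $(X_u,U_u)_{t\le u<t+m}$, where the function may depend on $t$ and $n$. The coupling in the first lemma is standard; see Neumann (2011) and Doukhan {\it et al.} (2012).

\begin{lemma}\label{Lm1}
Under {\bf A1}, the following hold for constant $\T$, with constants uniform in $\T$.

(a) Model (\ref{model}) has a stationary solution in which $\la_t$ is a function of $(\Pi_{u-1},I_u)_{u\le t}$ and $E\la_t\le C$. If two solutions are driven by the same $(\Pi_u,I_{u+1})_{u\ge s}$, independent of $(\la_s,\la_s')$, then
\[P(X_t\ne X_t'\mid\la_s,\la_s')\le\kappa^{t-s}|\la_s-\la_s'|,\qquad t\ge s.\]

(b) For the stationary solution, centered window variables with $|\xi_t|\le1$, and any finite index set $\mathcal A$,
\[E\max_k\Big|\sum_{t\in\mathcal A,\,t\le k}\xi_t\Big|^4\le C|\mathcal A|^2.\]
\end{lemma}
\begin{proof}
Since $E|\Pi_t(\la)-\Pi_t(\la')|=|\la-\la'|$, each step of the recursion multiplies $E|\la_t-\la_t'|$ by at most $\kappa$. This gives the coupling bound. Also, $E\la_{t+1}\le f_\T(0,0)+\kappa E\la_t+EI_1$. The solutions started from 0 at time $-s$ therefore converge in $L^1$ as $s\to\infty$, and their limit is the required stationary solution.

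Restarting the recursion from an independent stationary value and using (a), we see that the strong mixing coefficients of $\{(X_t,U_t)\}$, and hence of $\{\xi_t\}$, are at most $C\kappa^h$ at lag $h$. For $t_1\le\dots\le t_4$ with largest consecutive gap $h$, the covariance inequality gives
\[|E\xi_{t_1}\xi_{t_2}\xi_{t_3}\xi_{t_4}|\le C\kappa^h+C\kappa^{t_2-t_1}\kappa^{t_4-t_3}.\]
Summation yields $E|\sum_{\mathcal A}\xi_t|^4\le C|\mathcal A|^2$ for every $\mathcal A$. By Theorem 1 of M\'oricz (1976), such a bound for all sums of consecutive terms implies the same bound for the maximal partial sum, with a larger constant.
\end{proof}

By Jensen's inequality and Lemma \ref{Lm1}(a), $\inf_\T\phi_\T(z)>0$ for each $z\in(0,1]^k$. Let $A_t^0,B_t^0,D_t^0$ denote $A_t,B_t,D_t$ computed from $X$ instead of $Y$. The definition of $r$ gives $ED_t^0=0$ under $H_0$.

\begin{lemma}\label{Lm2}
Under {\bf A1} and $H_0$, the matrix $K_0=\lim_{k\to\infty}k^{-1}\Var(\sum_{t\le k}D_t^0)$ is positive definite.
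\end{lemma}
\begin{proof}
The limit exists because the covariances are summable. Suppose that $\nu^TK_0\nu=0$ with $\nu\ne0$. We use the martingale decomposition of Gordin (1969). Put $d_t=\nu^TD^0_{t-m+1}$, $\mathcal G_t=\sigma(\Pi_u,I_{u+1}:u\le t)$ and $\psi_t=\sum_{k\ge1}E(d_{t+k}\mid\mathcal G_t)$. By Lemma \ref{Lm1}(a), the $k$th term is bounded by $C\min\{1,\kappa^k(1+\la_{t+1})\}$. Hence $|\psi_t|\le C\log(2+\la_{t+1})$ and $\psi_t\in L^2$. The variables $d_t+\psi_t-\psi_{t-1}$ are stationary martingale differences with variance $\nu^TK_0\nu=0$, so
\begin{equation}\label{cob}
\sum_{t=1}^kd_t=\psi_0-\psi_k\quad a.s.
\end{equation}

Let $(y_t)$ be a periodic sequence in $\mathbb N_0$. For a large constant $c_1$, consider the event that $\la_{2-m}\le c_1$, and that $X_t=y_t$ and $I_{t+1}\le c_1$ for $2-m\le t\le k$. It has positive probability because $f_{\T_0}>0$. On this event, {\bf A1} bounds $\la_1$ and $\la_{k+1}$ uniformly in $k$. By (\ref{cob}), the sum of the $d_t$ over one period of $(y_t)$ must vanish.

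Write $\nu^TD_t^0=\sum_z\beta_z\prod_lz_l^{X_{t+l-1}}$, where the sum is over distinct patterns. The contrasts with $\nu_i\ne0$ form a forest, and $\beta_z\ne0$ at each of its leaves since $0<r_i<1$. Let $h$ be the greatest length of a pattern with $\beta_z\ne0$. Take the sequence with period $(y_1,\dots,y_h,0,\dots,0)$ of length $3h$. From its period sum, subtract the two period sums with $y_1$ or $y_h$ replaced by 0, and add the one with both replaced by 0. Only windows containing both positions remain, and we obtain
\[\sum_{z\text{ of length }h}\beta_z(z_1^{y_1}-1)(z_h^{y_h}-1)\prod_{1<l<h}z_l^{y_l}=0\quad\text{for all }y\in\mathbb N_0^h.\]
The functions $y\mapsto\prod_l\zeta_l^{y_l}$, $\zeta\in(0,1]^h$, are linearly independent. Since $z_1,z_h<1$, the coefficient of $\prod_lz_l^{y_l}$ in the last display is $\beta_z$. Thus all these $\beta_z$ vanish, a contradiction.
\end{proof}

\begin{lemma}\label{Lm3}
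Assume {\bf A1}, {\bf C1}--{\bf C3} and $H_0$. Every subsequence has a further subsequence along which
\begin{enumerate}
\item[(a)] $n^{-1/2}\sum_{t\le n's}D_t\stackrel{w}{\longrightarrow}W(s)$ in $\mathbb D([0,1],\mathbb R^q)$;
\item[(b)] $\sup_s\|F_{[n's]}-F(s)\|=o_P(1)$ and $\hat r-r(\T_0)=O_P(n^{-1/2})$;
\item[(c)] $\sup_s\|n^{-1}\sum_{j\le Ns}\hat Z_j\hat Z_j^T-\Sigma(s)\|=o_P(1)$.
\end{enumerate}
Here $W$ is a continuous centered Gaussian process with independent increments, $\Sigma(s)=\Var W(s)$, and $F$ is continuous, diagonal and nonrandom. The matrix $\Sigma(s)-\Sigma(s')$ is positive definite for $s>s'$. If $G_1=\dots=G_n$, then $\Sigma(s)=s\Sigma(1)$ and $F(s)$ is $s$ times the identity.
\end{lemma}
\begin{proof}
Each observation enters at most $m$ of the bounded terms $A_t,B_t$. The replacements in {\bf C3} therefore change their partial sums by $o_P(\sqrt n)$ uniformly. They change the block sums by amounts whose squares add up to $o_P(L\sqrt n)=o_P(n)$. By the Cauchy--Schwarz inequality, errors of the latter kind do not affect (c). We may thus assume $Y_t=X_t+U_t$ for all $t$.

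Put $v_t=\sum_{u=t}^{t+m-2}d_{TV}(G_u,G_{u+1})$, so that $\sum_tv_t\le mV_n$. Let $\Gamma_t$ be the diagonal matrix with entries $\prod_lg_t(z_l^{(i)})=\prod_lg_t(\bar z_l^{(i)})$. These entries are at least $c$ whenever $P(U_t\le u_0)\ge\eta$. Since $|g_t-g_u|\le d_{TV}(G_t,G_u)$ on $[0,1]$,
\begin{equation}\label{bias}
E(D_t\mid X)=\Gamma_tD_t^0+O(v_t),\qquad E(B_t\mid X)=\Gamma_tB_t^0+O(v_t).
\end{equation}
In particular,
\begin{equation}\label{bias2}
\sum_t\|ED_t\|\le CV_n=o(\sqrt n),\qquad\sum_j\Big\|\sum_{t\in\mathcal B_j}ED_t\Big\|^2\le CLV_n=o(n).
\end{equation}

To prove (a), let $\zeta_j=\sum_{t\in\mathcal B_j}(D_t-ED_t)$. Let $\zeta_j^\circ$ be the same sum without its first $h=[(\log n)^2]$ and last $m$ terms. As $Nh=o(n)$, Lemma \ref{Lm1}(b) gives
\begin{equation}\label{trim}
\max_k\Big\|\sum_{j\le k}(\zeta_j-\zeta_j^\circ)\Big\|=o_P(\sqrt n),\qquad E\|\zeta_j-\zeta_j^\circ\|^2\le Ch.
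\end{equation}
Restart (\ref{model}) at the beginning of each block from an independent stationary value, keeping $\Pi_t$, $I_t$ and $U_t$ within the block. This produces independent vectors $\tilde\zeta_j$, each with the law of $\zeta_j^\circ$. By Lemma \ref{Lm1}(a), they all equal the $\zeta_j^\circ$ with probability at least $1-CN\kappa^h\to1$.

Since $\|\Var\tilde\zeta_j\|\le CL$, the Arzel\`a--Ascoli theorem gives a subsequence along which $n^{-1}\sum_{j\le Ns}\Var\tilde\zeta_j$ converges uniformly to a Lipschitz function $\Sigma(s)$. All sums within a block are $O(L)=o(\sqrt n)$, so the Lindeberg condition holds and incomplete blocks are negligible. The invariance principle for independent arrays, with (\ref{bias2}) and (\ref{trim}), now proves (a).

Next, we check the increments of $\Sigma$. By {\bf C1} and {\bf C2}, all but $o(N)$ blocks satisfy $\sum_{t\in\mathcal B_j}v_t\le n^{-1/6}$ and contain an index $t_j$ with $P(U_{t_j}\le u_0)\ge\eta$. On such a block, $E(D_t\mid X)-\Gamma_{t_j}D_t^0$ is a window variable bounded by $Cn^{-1/6}$. Lemma \ref{Lm1}(b) then gives, uniformly over these blocks and in the order of symmetric matrices,
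\[\Var\zeta_j\ge\Var E(\zeta_j\mid X)=L\{\Gamma_{t_j}K_0\Gamma_{t_j}+o(1)\}.\]
Moreover, $\Var\tilde\zeta_j-\Var\zeta_j=O(\sqrt{Lh})=o(L)$. By Lemma \ref{Lm2}, the eigenvalues of $\Sigma(s)-\Sigma(s')$ are at least $c(s-s')$.

Along a further subsequence, $n^{-1}\sum_{t\le n's}\Gamma_t$ converges uniformly to a continuous $\Gamma(s)$, and $\Gamma(1)$ is nonsingular by {\bf C1}. By (\ref{bias}) and Lemma \ref{Lm1}(b), $n^{-1}\sum_{t\le n's}B_t\to\Gamma(s)EB_1^0$ uniformly in probability. Since $\hat r-r(\T_0)=(\sum B_t)^{-1}\sum D_t$, (b) follows with $F(s)=\Gamma(s)\Gamma(1)^{-1}$.

For (c), we have $E\|\tilde\zeta_j\|^4\le CL^2$ and $NL^2/n^2\to0$. Kolmogorov's inequality shows that $n^{-1}\sum_{j\le Ns}\tilde\zeta_j\tilde\zeta_j^T\to\Sigma(s)$ uniformly in probability. By (\ref{bias2}), (\ref{trim}) and (b),
\[\sum_j\|\hat Z_j-\tilde\zeta_j\|^2\le o_P(n)+CNL^2\|\hat r-r(\T_0)\|^2=o_P(n),\]
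which proves (c). Finally, if the $G_t$ are equal, then $\Var\tilde\zeta_j$ and $\Gamma_t$ do not depend on $j$ and $t$. This gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
It suffices to argue along the subsequences in Lemma \ref{Lm3}. By (\ref{decomp}),
\[n^{-1/2}S_{[n's]}\stackrel{w}{\longrightarrow}W^o(s):=W(s)-F(s)W(1),\qquad\hat K\stackrel{P}{\longrightarrow}\Sigma(1).\]
If the $G_t$ are equal, $\Sigma(1)^{-1/2}W^o$ is a standard Brownian bridge. This proves (i).

For (ii), let $H$ be the distribution function of $\sup_s\|W^o(s)\|^2$. The supremum of a bounded separable Gaussian process has no atom, except possibly at the left endpoint of its support (Tsirel'son (1975)). For $\sup_s\|W^o(s)\|$ this endpoint is 0, because the support of a centered Gaussian measure on $C([0,1],\mathbb R^q)$ contains the origin. There is no atom at 0 either, since
\[W^o(1/2)=\{W(1/2)-F(1/2)W(1/2)\}-F(1/2)\{W(1)-W(1/2)\}\]
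has nonsingular covariance by Lemma \ref{Lm3}. Hence $H$ is continuous.

Given the data, $n^{-1/2}\sum_{j\le Ns}e_j\hat Z_j$ is a centered Gaussian process with independent increments. By Lemma \ref{Lm3}(c), its covariance function converges uniformly to $\Sigma$ in probability, so its conditional law converges weakly to that of $W$ in probability. With Lemma \ref{Lm3}(b), this shows that the conditional distribution function of $\mathcal M_n^*$ converges uniformly to $H$ in probability. Therefore $\hat p_n=1-H(\mathcal M_n)+o_P(1)$, which converges in law to the uniform distribution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Let $\Delta=\max_{j,j'}\|r(\T^{(j)})-r(\T^{(j')})\|$. By (\ref{sep}), $n\Delta^2\to\infty$. The bound $E\la_t\le C$ remains valid under parameter changes. By Lemma \ref{Lm1}(a), $X_t$ therefore agrees on each segment with the corresponding stationary solution, except at $O_P(1)$ indices.

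Now put $D_t=A_t-B_tr(\T_t)$, and apply Lemma \ref{Lm1}(b), (\ref{bias}), (\ref{bias2}) and {\bf C1}--{\bf C3} on each segment. The sum of $D_t$ over a segment is $O_P(\sqrt n)$, and $\sum_j\|\sum_{t\in\mathcal B_j}D_t\|^2=O_P(n)$. With probability tending to one, the sum $B^{(j)}$ of $B_t$ over the $j$th segment has diagonal entries in $[cn,2n]$.

The increment of $S_k$ over the $j$th segment is $B^{(j)}\{r(\T^{(j)})-\hat r\}+O_P(\sqrt n)$, and $\|r(\T^{(j)})-\hat r\|\ge\Delta/2$ for some $j$. Hence $P(\mathcal M_n\ge cn\Delta^2)\to1$. Also, each $\hat r_i$ is a weighted average of the $r_i(\T^{(j)})$ plus $O_P(n^{-1/2})$. It follows that $\max_j\|\hat r-r(\T^{(j)})\|=O_P(\Delta)$ and $\tr\hat K=O_P(1+L\Delta^2)$. Consequently $\mathcal M_n/\tr\hat K\to\infty$ in probability.

It remains to note that $\mathcal T_n\ge\mathcal M_n/\tr\hat K$ and, by the inequalities of Markov and Doob, $\hat p_n\le16\tr\hat K/\mathcal M_n$.
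\end{proof}

We turn to Theorem \ref{thm1}. When $I_t=0$, let $Q_\T(x\mid\la)$ be the probability that the process with $\la_1=\la$ begins with the word $x$. Put $Q_\T(x)=Q_\T(x\mid\la_*)$, and let $P_\T(x)$ be the stationary probability of $x$. We write $0^\ell$ for $\ell$ zeros. The norm of ${\rm Lip}(\Theta)$ is the supremum norm plus the Lipschitz constant. The next lemma says that a long run of zeros resets the process, and that it does so in this norm.

\begin{lemma}\label{Lm4}
Suppose that {\bf A1} and {\bf B1} hold and $I_t=0$.

(a) $|\phi_\T(z)-\phi_{\T'}(z)|\le Ck\|\T-\T'\|$ for all $z\in\mathbb C^k$ with $|z_l|\le1$.

(b) For each word $x$ there is a function $c_\T(x)$ with $\inf_\T c_\T(x)>0$ such that, for every word $y$,
\[e^{\ell\la_*(\T)}P_\T(x,0^\ell,y)\longrightarrow c_\T(x)Q_\T(y)\quad\text{in }{\rm Lip}(\Theta)\text{ as }\ell\to\infty.\]
\end{lemma}
\begin{proof}
Drive the stationary solutions for $\T$ and $\T'$ by the same $\Pi_t$. By {\bf A1} and {\bf B1}, $E|\la_t^\T-\la_t^{\T'}|\le\kappa E|\la_t^\T-\la_t^{\T'}|+C\|\T-\T'\|$. Hence
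\begin{equation}\label{wass}
P(X_t^\T\ne X_t^{\T'})\le E|\la_t^\T-\la_t^{\T'}|\le C\|\T-\T'\|,
\end{equation}
which gives (a).

For (b), let $\nabla$ be the gradient in $(\T,\la)$. Write $g_\ell=O_*(a_\ell)$ if $|g_\ell|+\|\nabla g_\ell\|\le Ca_\ell(1+\la)^C$ on $\Theta\times[0,\infty)$, where $C$ may depend on $x$ and $y$ but not on $\ell$. By the implicit function theorem, $\la_*$ is twice continuously differentiable. Let $\la_*+\Delta_j(\T,\la)$ be the intensity reached from $\la$ after the word $(x,0^{j-1})$. Then $\Delta_1=O_*(1)$, $|\Delta_1|\le C(1+\la)$ and $\Delta_{j+1}=f_\T(\la_*+\Delta_j,0)-f_\T(\la_*,0)$. By {\bf A1} and {\bf B1},
\[|\Delta_{j+1}|\le\kappa|\Delta_j|,\qquad\|\nabla\Delta_{j+1}\|\le\kappa\|\nabla\Delta_j\|+C(1+\la)^C|\Delta_j|.\]
Thus $\Delta_j=O_*(\bar\kappa^j)$ with $\bar\kappa=(1+\kappa)/2$. We can write
\[h_\ell(\T,\la):=e^{\ell\la_*}Q_\T(x,0^\ell,y\mid\la)=Q_\T(x\mid\la)\exp\Big(-\sum_{j\le\ell}\Delta_j\Big)Q_\T(y\mid\la_*+\Delta_{\ell+1}).\]
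Since $-\Delta_j\le\min\{\la_*,C\kappa^j(1+\la)\}$, the sum of the positive parts of the $-\Delta_j$ is at most $C\log(2+\la)$. A factor $e^{-\la}$ is contained in $Q_\T(x\mid\la)$, or in $e^{-\Delta_1}$ if $x$ is empty. Hence, for $\ell\ge1$, the product of the first two factors of $h_\ell$ is $e^{-\la}O_*(1)$.

Furthermore, $e^{-\Delta_{\ell+1}}-1=O_*(\bar\kappa^\ell)$ because $-\Delta_{\ell+1}\le\la_*$. Also $Q_\T(y\mid\la_*+\Delta_{\ell+1})-Q_\T(y)=O_*(\bar\kappa^\ell)$, because the first two derivatives of $Q_\T(y\mid\la)$ grow at most polynomially in $\la$. Therefore
\[h_{\ell+1}-h_\ell=e^{-\la}O_*(\bar\kappa^\ell).\]
It follows that $h_\ell$ and $\nabla h_\ell$ converge uniformly on $\Theta\times[0,\infty)$. By (\ref{wass}) and the convexity of $\Theta$, $Eh_\ell(\T,\la_1^\T)$ converges in ${\rm Lip}(\Theta)$. Its limit is $c_\T(x)Q_\T(y)$, where
\[c_\T(x)=E\Big[Q_\T(x\mid\la_1^\T)\exp\Big(-\sum_{j\ge1}\Delta_j(\T,\la_1^\T)\Big)\Big].\]
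This function is positive, and taking $y$ empty shows that it is continuous on the compact set $\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}(i)]
The designs $\mathcal D_m$ are nested, so it suffices to show that one of them is separating. Otherwise there are $\T_n\ne\T_n'$, with $\ep_n=\|\T_n-\T_n'\|$, such that $r_i(\T_n)-r_i(\T_n')=o(\ep_n)$ for each contrast of each $\mathcal D_m$. After interchanging the two points where necessary and passing to a subsequence, we may assume that
\[\T_n\to\T,\qquad\T_n'\to\T',\qquad c_n:=\la_*(\T_n)-\la_*(\T_n')\ge0.\]
We do not assume that $\ep_n\to0$.

{\it Step 1: symmetry.} Let $R_n(z)=\phi_{\T_n}(z)/\phi_{\T_n'}(z)$, and let $\pi$ be a permutation of $k$ coordinates. If $z\in\{1/2,1/3,\dots\}^k$, then $z$ and $\pi z$ have the same nondecreasing rearrangement, so $R_n(z)-R_n(\pi z)=o(\ep_n)$. The functions
\[\ep_n^{-1}\{\phi_{\T_n}(z)\phi_{\T_n'}(\pi z)-\phi_{\T_n}(\pi z)\phi_{\T_n'}(z)\}\]
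thus tend to zero at these points. They are holomorphic on the open unit polydisc and uniformly bounded there by Lemma \ref{Lm4}(a). By Montel's theorem and the identity theorem in each variable, all their Taylor coefficients tend to zero.

From now on we work with sequences of formal power series in which each coefficient is bounded in $n$. We write $\approx$ when corresponding coefficients differ by $o(\ep_n)$. This relation is preserved by multiplication, by setting variables to zero, and by inverting series whose constant terms stay away from zero. Since $\inf_\T P_\T(0^k)>0$ by continuity, we have shown that
\begin{equation}\label{sym}
R_n(z)\approx R_n(\pi z)\quad\text{for all $k$ and }\pi.
\end{equation}

{\it Step 2: reduction to Poisson noise.} For $z=(z_1,\dots,z_k)$, a further variable $u$ and $\vartheta\in\Theta$, put
\[\Psi_{\vartheta,\ell}(z,u)=\frac{\phi_\vartheta(0^\ell,z,u)\,\phi_\vartheta(z,0^\ell)}{\phi_\vartheta(z,0^\ell,u)\,\phi_\vartheta(0^\ell,z)}.\]
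By (\ref{sym}), $\Psi_{\T_n,\ell}\approx\Psi_{\T_n',\ell}$ for each $\ell$. Let $\hat Q_\vartheta(z)=\sum_xQ_\vartheta(x)\prod_lz_l^{x_l}$, where the sum is over words of the same length as $z$. Multiply each of the four factors in $\Psi_{\vartheta,\ell}$ by $e^{\ell\la_*(\vartheta)}$ and apply Lemma \ref{Lm4}(b). In the limit, $c_\vartheta(\emptyset)$ and the invertible series $\sum_xc_\vartheta(x)\prod_lz_l^{x_l}$ cancel. Hence each coefficient of $\Psi_{\vartheta,\ell}$ converges in ${\rm Lip}(\Theta)$ to the corresponding coefficient of
\[\Psi_\vartheta(z,u)=\frac{\hat Q_\vartheta(z,u)}{\hat Q_\vartheta(z)\hat Q_\vartheta(u)}.\]
The Lipschitz constants of the errors tend to zero. Letting first $n\to\infty$ and then $\ell\to\infty$, we get $\Psi_{\T_n}\approx\Psi_{\T_n'}$. As $\hat Q_\vartheta(u)=e^{\la_*(\vartheta)(u-1)}$, induction on $k$ yields
\begin{equation}\label{conv}
\hat Q_{\T_n}(z)\approx\hat Q_{\T_n'}(z)\prod_{l=1}^ke^{c_n(z_l-1)}\quad\text{for every }k.
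\end{equation}

{\it Step 3: the noise vanishes.} By {\bf B3}, there is an integer $x\ge1$ with $\Lambda_{\T'}(x)\ne\Lambda_{\T'}(x-1)$. Take $k=2$ in (\ref{conv}). The coefficients of $z_1^xz_2^j$ on the two sides are
\[a_j=Q_{\T_n}(x)\Poi(j;\Lambda_{\T_n}(x))\qquad\text{and}\qquad a_j'=\sum_{y=0}^x\omega_y\Poi(j;\mu_y),\]
where $\omega_y=Q_{\T_n'}(y)\Poi(x-y;c_n)$ and $\mu_y=\Lambda_{\T_n'}(y)+c_n$. The Poisson form of $a_j$ gives $2a_0a_2-a_1^2=0$. On the other hand, Lagrange's identity gives
\[2a_0'a_2'-(a_1')^2=\sum_{y<y'}\omega_y\omega_{y'}e^{-\mu_y-\mu_{y'}}(\mu_y-\mu_{y'})^2.\]
For large $n$, the term with $(y,y')=(x-1,x)$ is at least a positive constant times $c_n$. Since $a_j-a_j'=o(\ep_n)$, it follows that $c_n=o(\ep_n)$.

Now (\ref{conv}) gives $Q_{\T_n}(x)-Q_{\T_n'}(x)=o(\ep_n)$ for every word $x$. These probabilities are bounded away from zero, and $e^{-\Lambda_\vartheta(x)}=Q_\vartheta(x,0)/Q_\vartheta(x)$. Therefore
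\[\Lambda_{\T_n}(x)-\Lambda_{\T_n'}(x)=o(\ep_n)\quad\text{for every word }x.\]
The first part of {\bf B2} implies $\T=\T'$. Any limit point $\nu$ of $(\T_n-\T_n')/\ep_n$ is then a unit vector with $\nu^T\pa_\T\Lambda_\T(x)=0$ for all $x$. This contradicts the second part of {\bf B2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}(ii)]
The contrasts (\ref{three}) form a forest. Given $s_1,\dots,s_k\ge0$, set $s_l=0$ for $l\le0$, $\sigma_{k+1}=0$ and
\[\sigma_l=a\sigma_{l+1}+1-\exp(-s_l-b\sigma_{l+1}),\qquad l\le k.\]
With $J(\sigma)=-\log Ee^{-\sigma I_1}$, we have
\[E(e^{-s_lX_l-\sigma_{l+1}\la_{l+1}}\mid\la_l)=\exp\{-w\sigma_{l+1}-J(\sigma_{l+1})-\sigma_l\la_l\}.\]
Since $\sup_\Theta(a+b)<1$, both $\sigma_l$ and $\pa_\T\sigma_l$ decay geometrically as $l\to-\infty$, uniformly on $\Theta$. Successive conditioning gives
\begin{equation}\label{laplace}
\log\phi_\T(e^{-s_1},\dots,e^{-s_k})=-\sum_{l\le k}\{w\sigma_l+J(\sigma_l)\}.
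\end{equation}

First let $I_t=0$. The geometric decay of $\sigma_l$ persists in a complex neighborhood of $\Theta\times\{0\}$, so (\ref{laplace}) is jointly analytic there. Put
\[\rho=a+b,\quad\mu=\frac w{1-\rho},\quad\gamma={\rm Cov}(X_0,X_1),\quad\chi=E(X_0-\mu)^2(X_1-\mu).\]
We have $\la_1-\mu=\rho(\la_0-\mu)+b(X_0-\la_0)$, and the conditional second and third central moments of $X_0$ both equal $\la_0$. The second and third central moments of $\la_0$ are therefore
\[\mu_2=\frac{b^2\mu}{1-\rho^2},\qquad\mu_3=\frac{3\rho b^2\mu_2+b^3\mu}{1-\rho^3},\]
and
\[\gamma=\rho\mu_2+b\mu,\qquad\chi=\rho\mu_3+(\rho+2b)\mu_2+b\mu.\]
Replacing $X_1$ by $X_h$ multiplies both $\gamma$ and $\chi$ by $\rho^{h-1}$.

Let $z=e^{-s}$ and $\mathcal L_i=\log\{r_i/(1-r_i)\}$. Expanding $\log E\exp\{-s(jX_0+X_h)\}$, $j=1,2$, in cumulants up to third order, we obtain as $s\to0$
\begin{equation}\label{cum}
\Big(\frac{\mathcal L_1}{s^2},\frac{\mathcal L_2}{s^2},\frac{2\mathcal L_1-\mathcal L_3}{s^3}\Big)\longrightarrow(1-\rho)(\gamma,\rho\gamma,\chi).
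\end{equation}
By analyticity, the convergence holds in ${\rm Lip}(\Theta)$. The ratio of the first two coordinates of the limit determines $\rho$. For fixed $\rho$,
\[\frac\chi\gamma=1+\frac{k_2b^2+k_3b^3}{1+k_1b},\]
where
\[k_1=\frac\rho{1-\rho^2},\qquad k_2=\frac2{1-\rho^2}+\frac\rho{1-\rho^3},\qquad k_3=\frac{3\rho^2}{(1-\rho^2)(1-\rho^3)}.\]
This has a positive derivative in $b>0$, so it determines $b$. Then $\gamma$ determines $w$. The limit in (\ref{cum}) is thus injective with nonsingular Jacobian, and by compactness it satisfies a lower bound of the form (\ref{sep}). The same is therefore true of $(\mathcal L_1,\mathcal L_2,\mathcal L_3)$ for each sufficiently small $s>0$.

Fix such an $s$. Since $0\le J'\le EI_1$, (\ref{laplace}) shows that innovation outliers add to each $\mathcal L_i$ a function with Lipschitz constant at most $CEI_1$. The lower bound therefore survives for small $EI_1$. Finally, each $r_i$ stays away from 0 and 1 on $\Theta$, so the bound transfers to $r$.
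\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
Let $\Phi(\la)=\sum_j\Poi(j;\la)^{1+\alpha}$, which tends to zero as $\la\to\infty$. With $\Poi(-1;\la)=0$,
\[\Phi'(\la)=(1+\alpha)\Big\{\sum_j\Poi(j;\la)^\alpha\Poi(j-1;\la)-\Phi(\la)\Big\}.\]
H\"older's inequality, which is strict here, gives $-(1+\alpha)\Phi\le\Phi'<0$. Also,
\[l_\alpha'(\la,y):=\pa_\la l_\alpha(\la,y)=\Phi'(\la)-(1+\alpha)\Poi(y;\la)^\alpha(y/\la-1).\]
Since $\Poi(y;\la)\le e^{-y}$ for $y\ge e^2\la$, this derivative is bounded for $\la$ bounded away from zero. It tends to 0 as $\la\to\infty$ with $y$ fixed, and to $\Phi'(\la)$ as $y\to\infty$ with $\la$ fixed.

Let $h_p(\T)=El_\alpha(w+bY_0,Y_1)$ when each observation is independently increased by $u$ with probability $p$. Then $\sup_\T|h_p-h_0|\le Cp$. The difference $h_0(\T)-h_0(\T_0)$ is an expected DP divergence, which is positive for $\T\ne\T_0$. The Hessian of $h_0$ at $\T_0$ is
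\[(1+\alpha)E\Big[\sum_j\Poi(j;\la_1)^{1+\alpha}(j/\la_1-1)^2\,(1,X_0)^T(1,X_0)\Big],\]
which is positive definite. So there is an open ball in $\Theta$ around $\T_0$ in which $\pa_\T h_0$ vanishes only at $\T_0$. For small $p$, the compact set $\Theta_p$ of minimizers of $h_0+h_p$ lies in this ball.

Write $\T_0=(w_0,b_0)$. The derivative $\pa_wh_p(\T_0)$ is a polynomial in $p$ with zero constant term and linear coefficient
\[El_\alpha'(\la_1+b_0u,X_1)+El_\alpha'(\la_1,X_1+u).\]
By dominated convergence, this coefficient tends to $E\Phi'(\la_1)<0$ as $u\to\infty$. For large $u$ and small $p>0$, we thus have $\pa_w(h_0+h_p)(\T_0)\ne0$ and $\T_0\notin\Theta_p$. Consequently $\inf_{\Theta_p}\|\pa_\T h_0\|>0$.

The loss and its gradient are continuous in $\T$ and bounded by $C(1+Y_{t-1})$. The uniform ergodic theorem, applied to each half of the sample, gives ${\rm dist}(\hat\T,\Theta_p)=o_P(1)$ and
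\[\frac2n\sum_{t\le n/2}s_t=\pa_\T h_0(\hat\T)+o_P(1).\]
As $EY_t^2\le C$, we also have $\sum_t\|s_t\|^2=O_P(n)$. Hence $T_n^\alpha\ge\|\sum_{t\le n/2}s_t\|^2/\sum_t\|s_t\|^2\to\infty$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm5}]
Denote the supremum in the statement by $\tau_n$. Given the same past, the intensities with and without the change differ by at most $\delta/(1-a)$, and both are at least $w$. The Kullback--Leibler divergence of Poisson$(\la)$ from Poisson$(\la')$ is at most $(\la-\la')^2/\la'$. The chain rule and Pinsker's inequality therefore give $E_\delta\varphi\le\tau_n+C\sqrt n\,\delta$.

Next, let $\tilde X$ be an INGARCH process independent of the null process $X$, with $\tilde\la_t=0$ for $t\le[n/2]$ and $\tilde\la_t=\delta+a\tilde\la_{t-1}+b\tilde X_{t-1}$ afterwards. Given both pasts, $X_t+\tilde X_t$ is Poisson with mean $\la_t+\tilde\la_t$. By linearity, this mean follows the recursion in which $w$ changes to $w+\delta$. Hence $X+\tilde X$ has exactly the law of the alternative.

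Condition on $\tilde X$ and regard it as a deterministic sequence of additive outliers. If it has at most $v/2$ nonzero terms, the conditional law of $X+\tilde X$ belongs to $\mathcal P_n(v)$. Since $E\tilde X_t\le\delta/(1-a-b)$, Markov's inequality gives $E_\delta\varphi\le\tau_n+Cn\delta/v$. Taking the smaller of the two bounds completes the proof.
\end{proof}

\vspace{0.5cm}
\noindent{\bf References}
\begin{description}
\item Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. {\it Biometrika} {\bf 85}, 549--559.
\item Bonnet, A., Cheysson, F., Martinez Herrera, M. and Sangnier, M. (2024). Spectral analysis for the inference of noisy Hawkes processes. arXiv:2405.12581.
\item Doukhan, P., Fokianos, K. and Tj{\o}stheim, D. (2012). On weak dependence conditions for Poisson autoregressions. {\it Statistics and Probability Letters} {\bf 82}, 942--948.
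\item Doukhan, P. and Kengne, W. (2015). Inference and testing for structural change in general Poisson autoregressive models. {\it Electronic Journal of Statistics} {\bf 9}, 1267--1314.
\item D\"urre, A. and Fried, R. (2019). Robust change point tests by bounded transformations. arXiv:1905.06201.
\item Ferland, R., Latour, A. and Oraichi, D. (2006). Integer-valued GARCH process. {\it Journal of Time Series Analysis} {\bf 27}, 923--942.
\item Fokianos, K., Rahbek, A. and Tj{\o}stheim, D. (2009). Poisson autoregression. {\it Journal of the American Statistical Association} {\bf 104}, 1430--1439.
\item Gassiat, \'E., Le Corff, S. and Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. {\it Annals of Statistics} {\bf 50}, 303--323.
\item Gordin, M. I. (1969). The central limit theorem for stationary processes. {\it Soviet Mathematics Doklady} {\bf 10}, 1174--1176.
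\item Hudecov\'a, \v{S}., Hu\v{s}kov\'a, M. and Meintanis, S. G. (2017). Tests for structural changes in time series of counts. {\it Scandinavian Journal of Statistics} {\bf 44}, 843--865.
\item Kang, J. and Song, J. (2020). A robust approach for testing parameter change in Poisson autoregressive models. {\it Journal of the Korean Statistical Society} {\bf 49}, 1285--1302. Cited in the version arXiv:1908.11466.
\item Kim, B. and Lee, S. (2020). Robust change point test for general integer-valued time series models based on density power divergence. {\it Entropy} {\bf 22}, 493.
\item Lee, Y. and Lee, S. (2019). CUSUM test for general nonlinear integer-valued GARCH models: comparison study. {\it Annals of the Institute of Statistical Mathematics} {\bf 71}, 1033--1057.
\item Li, M. and Yu, Y. (2021). Adversarially robust change point detection. {\it Advances in Neural Information Processing Systems} {\bf 34}.
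\item Mies, F. (2023). Functional estimation and change detection for nonstationary time series. {\it Journal of the American Statistical Association} {\bf 118}, 1011--1022.
\item M\'oricz, F. (1976). Moment inequalities and the strong laws of large numbers. {\it Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} {\bf 35}, 299--314.
\item Neumann, M. (2011). Absolute regularity and ergodicity of Poisson count processes. {\it Bernoulli} {\bf 17}, 1268--1284.
\item Song, J. (2021). Sequential change point test in the presence of outliers: the density power divergence based approach. {\it Electronic Journal of Statistics} {\bf 15}, 3504--3550.
\item Song, J. (2025). Robust tests for parameter change in conditionally heteroscedastic time series models. arXiv:2512.12946, revised 2026.
\item Tsirel'son, V. S. (1975). The density of the distribution of the maximum of a Gaussian process. {\it Theory of Probability and Its Applications} {\bf 20}, 847--856.
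\item Zhou, Z. (2013). Heteroscedasticity and autocorrelation robust structural change detection. {\it Journal of the American Statistical Association} {\bf 108}, 726--740.
\end{description}

\end{document}
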